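\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

\title{Global Convergence of Moment Matching in Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Bayesian learners for Sum-Product Networks (SPNs) replace the posterior, after each observation, by a product of Dirichlet distributions with matching moments. Zhao and Gordon computed these moments in linear time and derived an assumed density filter (ADF), but it has not been known whether this filter learns. We prove that it converges globally. For every SPN, every Dirichlet prior and i.i.d.\ data from any distribution that the network can support, the population log-likelihood converges almost surely, and the EM fixed-point residual tends to zero along a set of times of density one. We do not assume identifiability, bounded gradients or a correct model. The proof has three ingredients: (1) an exact law by which the entropy of the filter can never increase; (2) a bound that charges all second-order errors to the entropy lost; and (3) a one-sided ascent inequality that stays valid near the boundary of the simplex. For a single learnable sum node we prove strong consistency and show that the worst-case excess risk after $T$ observations has order exactly $1/\log T$. Moment matching can therefore need exponentially more data than the exact posterior. Finally, we give a different linear time Dirichlet filter that, started near a regular optimum of any SPN, has the same Gaussian limit as an exact posterior sample.
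\end{abstract}

\section{Introduction}
Sum-Product Networks (SPNs) are deep mixture models in which marginal and conditional queries cost linear time~\cite{poon}. Bayesian learning of their weights is harder, because each observation turns a product of Dirichlets into a large mixture. The usual remedy, used earlier for Bayesian networks~\cite{spiegelhalter}, is to project back onto products of Dirichlets after every observation. Rashwan et al.~\cite{rashwan} introduced it to SPNs as Bayesian moment matching (BMM). Zhao and Gordon~\cite{zg} showed that two passes over any SPN give all the required moments, and proposed an assumed density filter (ADF) that performs the KL projection. They also reported that both filters often reach lower likelihood than the concave-convex procedure (CCCP)~\cite{cccp}. Their work settles the cost of one update. It leaves open whether the errors of infinitely many projections accumulate, and how much data the filter needs.

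Existing theory does not answer these questions. The quasi-Bayes rule~\cite{smith} and online EM~\cite{cappe} use prescribed step sizes, and the convergence theorem for online EM assumes that the iterates stay in a compact subset of the interior. Consistency of BMM was proved by Duan et al.~\cite{duan} in a naive Bayes setting. Hjort and Titterington~\cite{hjort} study the variance reported by moment matching for mixtures of known densities, and note that a Dirichlet has too few parameters once there are more than two components. Analyses of Gaussian filters~\cite{opper,lee} concern a different approximating family. To our knowledge, no convergence theorem was available for moment matching in general SPNs.

In this paper we prove such a theorem for ADF (Theorem~\ref{thm:main}). Our starting point is the reduction in~\cite{zg}: the marginal likelihood of one observation is the value of the network at the prior mean. It is therefore unchanged when the hyperparameters of a node are rescaled. This invariance forces the entropy of the filter to be monotone on every data sequence. We show that the entropy lost pays for all second-order errors, with a total bounded by a constant that depends only on the prior. A one-sided estimate then makes the log-likelihood a submartingale up to these errors, even though its gradient is unbounded.

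We use this result to prove consistency (Corollary~\ref{cor:local} and Theorem~\ref{thm:single}) and give a counterpart for BMM. We then show that the resulting $1/\log T$ rate cannot be improved, already for one sum node with three children (Theorem~\ref{thm:lower}). The exact posterior achieves $O(\log T/T)$ there. As an additional contribution, we show that the same two passes support a Dirichlet filter with the correct asymptotic law (Theorem~\ref{thm:race}).

\section{Preliminaries}
We write $|\mathcal S|$ for the size of an SPN $\mathcal S$, $e_j$ for a standard basis vector, $\|\cdot\|$ for the Euclidean norm and $\psi$ for the digamma function.

\subsection{Sum-Product Networks}
An SPN is a rooted directed acyclic graph whose leaves are univariate densities and whose internal nodes are products or convex combinations. We assume it is complete and decomposable, so the root computes a density $V(\x;\w)$. We learn the weights of $m$ sum nodes, which may be all of them, and keep any others fixed. Node $k$ has $K_k\ge2$ children and weight vector $w_k$. Thus $\w$ ranges over a product of simplices $\mathcal W$.

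Let each of these nodes independently select a child $Z_k$ with probabilities $w_k$. The decomposition of an SPN into induced trees~\cite{cccp} gives
\begin{equation}\label{eq:latent}
V(\x;\w)=\sum_{z}p(\x\mid z)\prod_{k=1}^m w_{k,z_k}.
\end{equation}
Our analysis uses only \eqref{eq:latent}, so it also covers discrete Bayesian networks with hidden variables. Define
\[
r_{k,j}=\frac{V(\x;\w\text{ with }w_k\text{ replaced by }e_j)}{V(\x;\w)},\qquad
\rho_{k,j}=w_{k,j}r_{k,j},\qquad d_{k,j}=\rho_{k,j}-w_{k,j}.
\]
Then $\rho_{k,j}=\Pr(Z_k=j\mid\x)$. If $V_k$ is the value of node $k$ and $D_k=\partial V/\partial V_k$, then $r_{k,j}=1+D_k(V_j-V_k)/V$. The evaluation and differentiation passes of~\cite{zg} therefore give all these numbers in $O(|\mathcal S|)$ time.

The observations $\x_1,\x_2,\dots$ are i.i.d.\ from a distribution $P$. We require only that $V(\x;\w)>0$ almost surely for interior $\w$, since otherwise the posterior is undefined. A bar denotes expectation over $\x\sim P$ with $\w$ fixed. With $\w_0$ the prior mean, put
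\[
L(\w)=\EE\log\frac{V(\x;\w)}{V(\x;\w_0)},\qquad \cE(\w)=\max_{\mathcal W}L-L(\w),\qquad G(\w)=\sum_{k,j}\bar d_{k,j}(\w)^2 .
\]
By \eqref{eq:latent}, the ratio in $L$ is uniformly bounded above, and for interior $\w$ it is bounded away from zero. So $L$ is finite in the interior, is upper semicontinuous and attains its maximum.

We call $\w$ \emph{stationary} if $L(\w)>-\infty$ and $G(\w)=0$. Since $\bar r_{k,j}-1$ is the derivative of $L$ in the direction $e_j-w_k$, this means that the gradient of $L$ vanishes along the smallest face containing $\w$. These are the fixed points of population EM and CCCP.

\subsection{Moment Matching Filters}
Under the belief $\prod_k\Dir(\alpha_k)$, the $Z_k$ are independent, with probabilities given by the mean weights. Hence the posterior marginal at node $k$ after one observation is
\begin{equation}\label{eq:mix}
\sum_j\rho_{k,j}\,\Dir(\alpha_k+e_j),
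\end{equation}
where $\rho$ is evaluated at the mean weights. A filter replaces \eqref{eq:mix} by a single $\Dir(\beta_k)$. We write $\w_t$ for the mean weights after $t$ observations. When discussing one node we drop $k$ and write
\[
a=\sum_j\alpha_j,\qquad b=\sum_j\beta_j,\qquad w=\alpha/a,\qquad w'=\beta/b .
\]

Let $A(\alpha)=\sum_j\log\Gamma(\alpha_j)-\log\Gamma(a)$. Its Hessian $\mathrm{diag}(\psi'(\alpha_j))-\psi'(a)\mathbf 1\mathbf 1^T$ is positive definite. Its gradient $\mu_j(\alpha)=\psi(\alpha_j)-\psi(a)<0$ is the expected logarithm of the $j$th weight. ADF minimizes the KL divergence from the posterior, which amounts to matching these expectations:
\begin{equation}\label{eq:adf}
\mu_j(\beta)=\mu_j(\alpha)+\frac{d_j}{\alpha_j}=\mu_j(\alpha)+\frac{r_j-1}{a}.
\end{equation}
The Dirichlets form a regular minimal exponential family, so $\mu$ is a diffeomorphism onto a convex set. Thus \eqref{eq:adf} has a unique solution, which is continuous in $(\alpha,\rho)$.

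BMM matches the means and one second-order quantity. We use the sum of the variances, as in~\cite{minka}. With $g(w)=1-\|w\|^2$, the law of total variance gives
\begin{equation}\label{eq:bmm}
w'=w+\frac{d}{a+1},\qquad \frac{g(w')}{b+1}=\frac{g(w')}{a+2}+\frac{g(\rho)}{(a+1)(a+2)} .
\end{equation}

\textbf{Remark}. The moment formula printed in~\cite{zg} assigns the prior moment to every induced tree that avoids the edge $(k,j)$. A tree that uses another edge of node $k$ also changes that moment, and \eqref{eq:mix} accounts for this at no extra cost. We analyze ADF with the exact moments and the exact solution of \eqref{eq:adf}.

\section{Global Convergence of Assumed Density Filtering}
\subsection{The Filter Chooses Its Own Step Sizes}
Equation \eqref{eq:adf} resembles stochastic gradient ascent with step size $1/a$. However, this step size depends on the data, differs between nodes, and can increase. At a node about which the data say nothing, it never decays. Moreover, $r_j$ can be as large as $1/w_j$. The usual hypotheses of stochastic approximation therefore fail. We begin by showing that the steps cannot shrink too quickly.

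\begin{lemma}\label{lem:growth}
The ADF update satisfies $\beta\le\alpha+\rho$ coordinatewise. In particular, $b\le a+1$.
\end{lemma}
\begin{proof}
By concavity of $\psi$,
\[
\mu_j(\beta)=(1-\rho_j)\psi(\alpha_j)+\rho_j\psi(\alpha_j+1)-\psi(a+1)\le\mu_j(\alpha+\rho).
\]
So $Mu\le0$, where $u=\beta-\alpha-\rho$ and $M$ is the average of $\nabla^2A$ over the segment from $\alpha+\rho$ to $\beta$. This matrix is positive definite with negative off-diagonal entries. The positive part $u^+$ therefore satisfies $0\ge\langle u^+,Mu\rangle\ge\langle u^+,Mu^+\rangle$, which forces $u^+=0$.
\end{proof}

We will also need some facts about $\omega(x)=x\psi'(x)$ and $f(x)=1/\psi'(x)$. We have $\psi'(x)=\int_0^\infty e^{-xs}q(s)\,ds$, where $q(s)=s/(1-e^{-s})$ satisfies $q(0)=1$, $q'(0)=\frac12$ and $\frac12\le q'\le1$. Integration by parts gives $\omega(x)=1+\int_0^\infty e^{-xs}q'(s)\,ds$. Consequently
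\begin{equation}\label{eq:facts}
\frac1{2x}\le\omega(x)-1\le\frac1x,\qquad -\frac1{x^2}\le\omega'(x)\le0,\qquad 0<x-f(x)\le1,
\end{equation}
and $x-f(x)\to\frac12$ as $x\to\infty$. Also $\psi'(x)>1/x^2$, because $q(s)>s$.

\subsection{The Entropy Never Increases}
Let $H(\alpha)=\langle\alpha,\mu(\alpha)\rangle-A(\alpha)$. This is the negative entropy of $\Dir(\alpha)$ in log-odds coordinates. It can be written as
\[
H(\alpha)=\sum_jh(\alpha_j)-h(a),\qquad h(x)=x\psi(x)-\log\Gamma(x)-x .
\]
Since $h'=\omega-1$, \eqref{eq:facts} shows that $h$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. For the successive hyperparameters $\alpha^t$ of one node, with sums $a_t$, define
\[
\nu_t=h^{-1}\!\left(\frac{H(\alpha^t)}{K-1}\right),\qquad \cD_t=\KL\big(\Dir(\alpha^{t+1})\,\|\,\Dir(\alpha^t)\big).
\]

\begin{lemma}\label{lem:entropy}
On every data sequence, $H(\alpha^{t+1})-H(\alpha^t)=\cD_t$. Every $\alpha^t$ has two coordinates that are at least $\nu_0$, and
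\begin{equation}\label{eq:budget}
\sum_{t\ge0}\frac{\cD_t}{a_t}\le\frac{K-1}{\nu_0}\Big(1+\frac1{\nu_0}\Big).
\end{equation}
\end{lemma}
\begin{proof}
For one step, the KL divergence is the Bregman divergence $\cD=A(\alpha)-A(\beta)-\langle\mu(\beta),\alpha-\beta\rangle$. By \eqref{eq:adf},
\[
H(\beta)-H(\alpha)-\cD=\langle\alpha,\mu(\beta)-\mu(\alpha)\rangle=\sum_jd_j=0 .
\]
Hence $\nu_t$ is nondecreasing. The largest coordinate of $\alpha$ is at most $a$, so $H(\alpha)\le(K-1)h(\alpha_{(2)})$, where $\alpha_{(2)}$ is the second largest coordinate. Thus $a_t\ge\alpha^t_{(2)}\ge\nu_t\ge\nu_0$.

Lemma~\ref{lem:growth} now gives $\nu_{t+1}\le a_t+1\le(1+1/\nu_0)a_t$. Then \eqref{eq:budget} follows from
\[
\sum_t\frac{\cD_t}{\nu_{t+1}}=(K-1)\sum_t\frac{h(\nu_{t+1})-h(\nu_t)}{\nu_{t+1}}\le(K-1)\int_{\nu_0}^\infty\frac{h'(x)}x\,dx\le\frac{K-1}{\nu_0}.\qedhere
\]
\end{proof}

\textbf{Remark}. It is well known that ADF increments the mean parameters by the gradient of the log marginal likelihood~\cite{minkathesis}. The identity $\sum_jd_j=0$ is Euler's relation for that function, which is scale invariant by the reduction in~\cite{zg}. Bound \eqref{eq:budget} replaces the usual assumption that the squared step sizes are summable.

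\subsection{Charging Second-Order Errors to the Entropy}
Let $J(x,y)=x/y-1-\log(x/y)$, the Bregman divergence of $-\log$. All the errors of one step will be bounded by
\[
\Lambda=a\,\KL(w\,\|\,w')+J(a,b)+\sum_jJ(\alpha_j,\beta_j).
\]
Define two constants that depend only on the prior at the node:
\[
\kappa=\inf_{x,y\ge\nu_0/2}\{f(x+y)-f(x)-f(y)\},\qquad \theta=\frac{\kappa}{K+\kappa}.
\]

\begin{lemma}\label{lem:errors}
We have $\kappa>0$. At every step, $f(a)-\sum_jf(\alpha_j)\ge\kappa$ and $\Lambda\le4\cD/\theta$.
\end{lemma}
\begin{proof}
Positive definiteness of $\nabla^2A$ at $(x,y)$, tested on the vector $(f(x),f(y))$, gives $f(x+y)>f(x)+f(y)$. Since $x-f(x)$ is positive and tends to $\frac12$, the difference $f(x+y)-f(x)-f(y)$ extends to a positive continuous function on the compact set $[\nu_0/2,\infty]^2$. So $\kappa>0$.

Let $\xi$ lie on the segment from $\alpha$ to $\beta$, and let $c=\sum_j\xi_j$. The point $\xi$ dominates $\alpha/2$ or $\beta/2$, so two of its coordinates are at least $\nu_0/2$. Superadditivity of $f$ gives $f(c)-\sum_jf(\xi_j)\ge\kappa$.

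Put $p_j=\psi'(\xi_j)-\theta/\xi_j^2\ge(1-\theta)\psi'(\xi_j)$. Then
\[
\frac1{p_j}-f(\xi_j)\le\frac{\theta}{(1-\theta)\,\omega(\xi_j)^2}\le\frac\kappa K,
\qquad\text{so}\qquad\sum_j\frac1{p_j}\le f(c).
\]
By Cauchy--Schwarz, $\psi'(c)(\sum_ju_j)^2\le\sum_jp_ju_j^2$ for all $u$. Equivalently,
\[
u^T\nabla^2A(\xi)u\ge\theta\sum_j\frac{u_j^2}{\xi_j^2}.
\]
Jensen's inequality and \eqref{eq:facts} also give, respectively,
\[
\frac{(\sum_ju_j)^2}{c^2}\le\sum_j\frac{u_j^2}{\xi_j^2},\qquad
\sum_j\frac{u_j^2}{\xi_j}-\frac{(\sum_ju_j)^2}{c}\le u^T\nabla^2A(\xi)u+\frac{(\sum_ju_j)^2}{c^2}.
\]
These three inequalities compare the Hessians of $A$, $-\sum_j\log\xi_j$, $-\log c$ and $\sum_j\xi_j\log(\xi_j/c)$. The Bregman divergence of the last function is $a\KL(w\|w')$. Integrating along the segment yields
\[
J(a,b)\le\sum_jJ(\alpha_j,\beta_j)\le\cD/\theta,\qquad a\KL(w\|w')\le\cD+J(a,b).\qedhere
\]
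\end{proof}

\subsection{A One-Sided Ascent Inequality}
Jensen's inequality applied to \eqref{eq:latent} gives the EM lower bound
\begin{equation}\label{eq:em}
L(\w')-L(\w)\ge\sum_{k,j}\bar\rho_{k,j}(\w)\log\frac{w'_{k,j}}{w_{k,j}} .
\end{equation}
Its right-hand side separates over the nodes. In the next lemma every large term has a favorable sign, so no bound on the gradient is needed.

\begin{lemma}\label{lem:ascent}
At every node and every step, with $\EE$ taken over the next observation,
\[
\EE\sum_j\bar\rho_j\log\frac{w_j'}{w_j}\ \ge\ \sum_j\frac{\bar d_j^{\,2}}{\alpha_j+1}-\frac{8}{\theta^2}\,\frac{\EE\cD}{a}.
\]
\end{lemma}
\begin{proof}
For $x,y>0$,
\[
x\log\frac yx-f(x)\big(\psi(y)-\psi(x)\big)=\frac1{\omega(x)}\int_x^y\frac xs\big(\omega(x)-\omega(s)\big)\,ds .
\]
By \eqref{eq:facts}, this lies between $0$ and $\int_x^y(s-x)s^{-2}ds=J(x,y)$.

Put $\phi_j=1/\omega(\alpha_j)$ and $\sigma=\psi(b)-\psi(a)$. Lemma~\ref{lem:growth} gives $\sigma\le1/a$, and \eqref{eq:adf} says $\psi(\beta_j)-\psi(\alpha_j)=d_j/\alpha_j+\sigma$. Therefore
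\begin{equation}\label{eq:logs}
\log\frac{\beta_j}{\alpha_j}=\phi_j\Big(\frac{d_j}{\alpha_j}+\sigma\Big)+\frac{R_j}{\alpha_j},\qquad
a\log\frac ba=f(a)\sigma+R_0,
\end{equation}
where $0\le R_j\le J(\alpha_j,\beta_j)$ and $0\le R_0\le J(a,b)$.

Let $M=\sum_j\phi_jd_j$ and $\kappa'=f(a)-\sum_jf(\alpha_j)\ge\kappa$. By \eqref{eq:logs}, $a\KL(w\|w')=\kappa'\sigma-M+R_0-\sum_jR_j$. Hence
\begin{equation}\label{eq:sigma}
|\kappa'\,\EE\sigma-\bar M|\le\EE\Lambda .
\end{equation}
Next we use $\sum_j\bar d_j=0$ and $\bar d_j/\alpha_j\ge-1/a$ to obtain
\begin{equation}\label{eq:gain}
\sum_j\bar\rho_j\log\frac{w_j'}{w_j}=\sum_j\bar d_j\log\frac{\beta_j}{\alpha_j}-\KL(w\|w')
\ge\sum_j\frac{\phi_j}{\alpha_j}\bar d_jd_j+\bar M\sigma-\frac\Lambda a .
\end{equation}
Here $\phi_j/\alpha_j\ge1/(\alpha_j+1)$ by \eqref{eq:facts}.

It remains to bound $\bar M\,\EE\sigma$ when it is negative. The two factors then have opposite signs, so \eqref{eq:sigma} gives both $|\bar M|\le\EE\Lambda$ and $|\EE\sigma|\le\EE\Lambda/\kappa$. Whichever factor is positive is also small, because
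\[
\EE\sigma\le\frac1a,\qquad
\bar M=-\sum_j(1-\phi_j)\bar d_j\le\sum_j(1-\phi_j)w_j=\sum_j\frac{\alpha_j-f(\alpha_j)}a\le\frac Ka .
\]
Thus $\bar M\,\EE\sigma\ge-(1+K/\kappa)\EE\Lambda/a=-\EE\Lambda/(\theta a)$ in all cases. Take expectations in \eqref{eq:gain}. The total error is at most $2\EE\Lambda/(\theta a)$, and Lemma~\ref{lem:errors} completes the proof.
\end{proof}

\subsection{From One Step to Convergence}
We now restore the node index and define two constants determined by the prior:
\[
B=\sum_{k=1}^m\frac{8(K_k-1)}{\theta_k^2\,\nu_{k,0}}\Big(1+\frac1{\nu_{k,0}}\Big),\qquad T_0=1+\max_{k,j}\alpha^0_{k,j}.
\]

\begin{theorem}\label{thm:main}
For every SPN, every product of Dirichlet priors and every $P$, ADF satisfies the following.
\begin{enumerate}
\item[(a)] On every data sequence, $\sum_t\|\w_{t+1}-\w_t\|^2\le B$.
\item[(b)] $L(\w_t)$ converges almost surely to a finite limit, and $\EE[\lim_t\cE(\w_t)]\le\cE(\w_0)+B$.
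\item[(c)] $\EE\sum_{t\ge0}G(\w_t)/(t+T_0)\le\cE(\w_0)+B$. In particular, almost surely $G(\w_t)\to0$ along a set of times of density one.
\item[(d)] Almost surely, if $\w_t$ converges, then no change to the weights of a single sum node increases $L$ at the limit. This includes changes that revive edges of weight zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\delta_t=\sum_k8\cD_{k,t}/(\theta_k^2a_{k,t})$. Lemma~\ref{lem:entropy} gives $\sum_t\delta_t\le B$ on every sequence. Pinsker's inequality and Lemma~\ref{lem:errors} give $\|\w_{t+1}-\w_t\|^2\le\delta_t$, which proves (a).

The process $U_t=\cE(\w_t)+B-\sum_{s<t}\delta_s$ is nonnegative. By \eqref{eq:em} and Lemmas~\ref{lem:growth} and~\ref{lem:ascent},
\[
\EE[U_{t+1}\mid\x_1,\dots,\x_t]\le U_t-\frac{G(\w_t)}{t+T_0}.
\]
The supermartingale convergence theorem and Fatou's lemma give (b), and summation gives the bound in (c). By Kronecker's lemma, $\frac1T\sum_{t<T}G(\w_t)\to0$ almost surely. This implies convergence along a set of density one.

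For (d), fix an edge $(k,j)$, an integer $n$ and a rational $\epsilon>0$. Let $\tau$ be the first time $t\ge n$ with $\bar r_{k,j}(\w_t)<1+\epsilon$. By \eqref{eq:adf}, the nonnegative process $-\mu_j(\alpha_k^t)$ has drift at most $-\epsilon/(a_{k,0}+t)$ for $n\le t<\tau$. These drifts are not summable, so $\tau<\infty$ almost surely. Hence $\liminf_t\bar r_{k,j}(\w_t)\le1$ almost surely.

If $\w_t\to\w_\infty$, then $L(\w_\infty)>-\infty$ by (b) and upper semicontinuity. So $V(\x;\w_\infty)>0$ for $P$-almost every $\x$, and Fatou's lemma gives $\bar r_{k,j}(\w_\infty)\le1$. By Jensen's inequality, replacing the weights of node $k$ by $u$ changes $L$ by at most $\log\sum_ju_j\bar r_{k,j}(\w_\infty)\le0$.
\end{proof}

\section{Applications to Consistency and Sample Complexity}
\subsection{Consistency}
Our first application allows the optimal weights to be non-unique and to lie on the boundary, as is common in SPNs.

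\begin{corollary}\label{cor:local}
Suppose $P$ has finite support. Then $L$ takes finitely many values on the stationary points, and $L(\w_t)$ converges almost surely to one of them. Let $\Delta>0$ be the gap between the largest two, with $\Delta=\infty$ if there is only one. Then
\[
\Pr(\cE(\w_t)\to0)\ge1-\frac{\cE(\w_0)+B}{\Delta}.
\]
For the prior with hyperparameters $n\w_0$ and $\w_0$ fixed, $B=O(1/n)$.
\end{corollary}
\begin{proof}
In each relatively open face of $\mathcal W$, the stationary points form a semialgebraic set. Such a set has finitely many components, each connected by piecewise smooth paths, and $L$ is constant along these paths. This gives finiteness.

Take a convergent subsequence of $\w_t$ along which $G\to0$. Since $P$ has finite support, $L$ at its limit equals $\lim_tL(\w_t)>-\infty$, and $G$ is continuous there. So the limit is stationary. The probability bound follows from Theorem~\ref{thm:main}(b) and Markov's inequality.

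Finally, $h'\le1/x$ gives $H(nw)\ge(K-1)h(n)+\sum_j\log w_j$. Then $h'\ge1/(2x)$ gives $\nu_0=\Omega(n)$. Since $\theta$ is nondecreasing in $\nu_0$, we get $B=O(1/n)$.
\end{proof}

\textbf{Remark}. Moment matching does not escape local optima. Suppose $L=\ell$ on a compact set and $L<\ell$ at all other points within distance $2s$ of it. Then $L\le\ell-\Delta'$ at distances in $[s,2s]$, for some $\Delta'>0$. If $B<s^2$, part (a) shows that the filter cannot jump over this shell. Stopping $U_t$ shows that a filter started inside the shell ever reaches it with probability at most $(\ell-L(\w_0)+B)/\Delta'$.

With one learnable node there are no local optima, and we need no condition on the prior or on $P$. This case includes every finite mixture of known densities.

\begin{theorem}\label{thm:single}
Let $m=1$. For every prior and every $P$, ADF satisfies $\cE(\w_t)\to0$ almost surely. If $\tilde\w_T$ is the average of $\w_0,\dots,\w_{T-1}$ with weights proportional to $1/(a_0+t)$, then
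\[
\EE\,\cE(\tilde\w_T)\le\frac{\max_j\{\psi(a_0)-\psi(\alpha_j^0)\}}{\log(1+T/a_0)}.
\]
\end{theorem}
\begin{proof}
Let $\w^*$ maximize $L$. We have $\sum_jw_j^*r_j=V(\x;\w^*)/V(\x;\w_t)$. By \eqref{eq:adf}, Lemma~\ref{lem:growth} and the inequality $s-1\ge\log s$, the nonnegative process $-\langle\w^*,\mu(\alpha^t)\rangle$ has drift at most $-\cE(\w_t)/(a_0+t)$. Therefore
\[
\EE\sum_t\frac{\cE(\w_t)}{a_0+t}\le-\langle\w^*,\mu(\alpha^0)\rangle .
\]
Convexity of $\cE$ gives the stated bound. The display also gives $\liminf_t\cE(\w_t)=0$ almost surely, and the limit exists by Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Bayesian Moment Matching}
BMM has a monotone quantity of its own. It controls only Euclidean errors, so here we need a boundedness assumption.

\begin{proposition}\label{prop:bmm}
BMM satisfies $b\le a+1$, and it satisfies Theorem~\ref{thm:main}(a) with a constant depending only on the prior. If the ratios $p(\x\mid z)/p(\x\mid z')$ are uniformly bounded, it also satisfies (b) and (c) with suitable finite $B$ and $T_0$.
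\end{proposition}
\begin{proof}
The first claim is immediate from \eqref{eq:bmm}. At one node, put $\eta=1/(a+1)$ and $g=g(w)$. Let $v=\eta g$ be the total variance and $s=g-v\in(0,1)$, with primes denoting updated values. Put $y=2\langle w,d\rangle/(a+2)$. Expanding \eqref{eq:bmm} gives
\[
s'=(1-\eta)(g-y),\qquad v'+\|w'-w\|^2=\eta(g-2y)\le\frac{\eta(g-y)^2}{g}=\frac{v\,s'^2}{s^2}.
\]
So $v/s^2$ drops by at least $\|w'-w\|^2$ at every step, which proves (a).

Under the boundedness assumption, $L$ has a bounded Hessian on $\mathcal W$. Hence
\[
\EE L(\w')-L(\w)\ge\sum_{k,j}\frac{\bar d_{k,j}^{\,2}}{w_{k,j}(a_k+1)}-C\,\EE\|\w'-\w\|^2,
\]
and the supermartingale argument of Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Moment Matching Needs Exponentially Many Observations}
We now show that the logarithmic rate is real. A Dirichlet has one precision for all directions. Information about an easy direction raises this precision and slows learning in a hard direction. We first compute how fast the precision grows.

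\begin{lemma}\label{lem:expand}
As $a\to\infty$, uniformly in $\rho$ and in $w$ in a compact subset of the open simplex, both filters satisfy $w'=w+d/a+O(a^{-2})$ and $b=a+\iota+O(1/a)$, where
\[
\iota_{\rm ADF}=1-\frac1{K-1}\sum_j\frac{\rho_j(1-\rho_j)}{w_j},\qquad \iota_{\rm BMM}=1-\frac{g(\rho)}{g(w)} .
\]
\end{lemma}
\begin{proof}
For BMM this follows from \eqref{eq:bmm}. For ADF, put $\eta=1/a$ and
\[
\chi(u)=\psi(1/u)+\log u=-u\int_0^\infty e^{-s}\Big(\frac1{1-e^{-us}}-\frac1{us}\Big)ds .
\]
The integral extends $\chi$ smoothly to $\mathbb R$, with $\chi(0)=0$ and $\chi'(0)=-\frac12$. In the variables $(w,\eta)$ we have $\mu_j=\log w_j+\chi(\eta/w_j)-\chi(\eta)$. Its derivative at $\eta=0$ is
\[
(\delta w,\delta\eta)\mapsto\big(\delta w_j/w_j-\tfrac12(1/w_j-1)\,\delta\eta\big)_j,\qquad \textstyle\sum_j\delta w_j=0 .
\]
This map is invertible, since its $w$-weighted sum is $-\frac12(K-1)\delta\eta$. By the implicit function theorem, \eqref{eq:adf} has a smooth solution with $\delta w=\eta d+O(\eta^2)$ and $\delta\eta=O(\eta^2)$. For small $\eta>0$ we have $\eta+\delta\eta>0$, so by uniqueness this is the ADF update.

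The $w$-weighted sum of \eqref{eq:adf}, expanded one order further, reads
\[
-\frac{\eta^2}2\sum_j\frac{d_j^2}{w_j}+\frac{\eta^2}2\sum_j\frac{d_j}{w_j}-\frac{K-1}2\,\delta\eta=O(\eta^3).
\]
Substituting into $b-a=-\delta\eta/\eta^2+O(\eta)$ gives the formula.
\end{proof}

Let $\mathcal S_\gamma$ be a sum node with three leaves over $X\in\{0,+1,-1\}$:
\[
p_1(0)=1,\qquad p_2(\pm1)=\frac{1\pm\gamma}2,\qquad p_3(\pm1)=\frac{1\mp\gamma}2 .
\]

\begin{theorem}\label{thm:lower}
There are an absolute constant $c>0$ and an interior point $\w^*$ with the following property. Let $0<\gamma\le c$, and run ADF or BMM on $\mathcal S_\gamma$ from the uniform prior, with data from $V(\cdot;\w^*)$. With probability at least $c$, for all $T\ge1$, every convex combination $\w$ of $\w_0,\dots,\w_T$ satisfies
\[
\cE(\w)\ge c\,\gamma^2\,T^{-64\gamma^2}.
\]
\end{theorem}
\begin{proof}
Use the coordinates $w_1$ and $y=(w_2-w_3)/(w_2+w_3)$. At $\gamma=0$ and uniform $w$, the vector $\rho$ is $(1,0,0)$ or $(0,\frac12,\frac12)$. For both filters, $\iota$ is then $1$ or $\frac14$. By Lemma~\ref{lem:expand}, we can fix $\epsilon\in(0,\frac1{12}]$ so that $b\ge a+\frac18$ whenever $a$ is large, $\gamma\le\epsilon$, and $w$ lies in
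\[
\mathcal B=\{|w_1-\tfrac13|\le\epsilon,\ |y-\epsilon|\le2\epsilon\}.
\]
Let $\w^*$ be the point with $w_1=\frac13$ and $y=\epsilon$. Let $N$ be a large constant, chosen below.

\emph{Reaching high precision.} First take $\gamma=0$. Then $y=0$ at all times by symmetry, and $w_1\to\frac13$ almost surely. For ADF this is Theorem~\ref{thm:single}. For BMM, $(w_1-\frac13)^2$ has drift at most $-2(w_1-\frac13)^2/(a+1)+\EE\|w'-w\|^2$, and the claim follows from the first sentence of Proposition~\ref{prop:bmm}.

The observation $0$ occurs infinitely often and moves $w_1$ by $(1-w_1)/(a+1)$. So $a\to\infty$ along these times. Hence some finite string of observations, of length $t_0$, leads to $a>N$ and $|w_1-\frac13|<\epsilon/10$. By continuity, the same holds for all small $\gamma$, with $|y|\le\epsilon/4$ up to time $t_0$. We condition on this string, which has probability at least $4^{-t_0}$.

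\emph{Slow motion.} Count time $n$ from $t_0$, and stop on leaving $\mathcal B$. Until then $a_n\ge N+n/8$. By Lemma~\ref{lem:expand}, an observation $x\in\{0,\pm1\}$ changes $y$ by
\[
\frac{x\gamma(1-y^2)}{a(1-w_1)(1+x\gamma y)}+O(a^{-2}).
\]
The first term has mean $-\gamma^2\lambda(y-\epsilon)/a$, where
\[
\lambda=\frac{2(1-y^2)}{3(1-w_1)(1-\gamma^2y^2)}\in(0,2].
\]
The predictable products $\Pi_n=\prod_{i<n}(1-\gamma^2\lambda_i/a_i)$ satisfy
\[
1\ge\Pi_n\ge\tfrac12\big(1+n/(8N)\big)^{-32\gamma^2}.
\]
Since $32\gamma^2\le\frac14$, we have $\sum_n(a_n\Pi_{n+1})^{-2}=O(1/N)$. So $(y_n-\epsilon)/\Pi_n$ equals its initial value, plus a martingale of total variance $O(1/N)$, plus an error $O(1/N)$. By Doob's inequality it stays in $[-3\epsilon/2,-\epsilon/2]$ with probability $1-O(1/N)$.

Likewise, $(w_1-\frac13)^2$ has drift at most $O(a^{-2})$. It therefore reaches $\epsilon^2$ with probability at most $\frac1{100}+O(1/N)$. All these constants are uniform over $\gamma\le\epsilon$. Choose $N$ so that the two failure probabilities sum to at most $\frac12$.

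On the remaining event the process never leaves $\mathcal B$, and all of $\w_0,\dots,\w_T$ satisfy $y\le\epsilon-\frac\epsilon8T^{-32\gamma^2}$. This is a linear constraint on $w$, so convex combinations satisfy it too. The chain rule for KL divergence and Pinsker's inequality give $\cE(\w)\ge\gamma^2(y-\epsilon)^2/3$, which completes the proof.
\end{proof}

For fixed $\gamma$, Theorem~\ref{thm:lower} gives an identifiable, correctly specified model on which the excess risk decays no faster than an arbitrarily small power of $T$. Taking $\gamma^2=1/\log T$ instead, and combining with Theorem~\ref{thm:single}, determines the worst case.

\begin{corollary}
Over sum nodes with three children and the uniform prior, the worst-case value of $\EE\,\cE(\tilde\w_T)$ for ADF is $\Theta(1/\log T)$. Expected excess risk $\varepsilon$ thus takes $\exp(\Theta(1/\varepsilon))$ observations. The lower bound also holds for the last iterate, for every other average, and for BMM.
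\end{corollary}

\textbf{Remark}. The exact posterior under the same prior has cumulative regret at most $2\log(T+1)$~\cite{cover}. Its averaged mean therefore reaches excess risk $\varepsilon$ with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ observations. The gap is not forced by linear time, since Soft-Bayes~\cite{orseau} has a polynomial rate at the same cost per step.

\section{A Linear Time Dirichlet Filter with the Correct Limit}
The Dirichlet form is not the obstacle either. Alg.~\ref{alg:race} keeps integer counts and assigns each observation to one edge by a race of exponential clocks. Such races and the reuse of residual clocks are classical~\cite{gibson}, and product-form exponential laws also arise under proportional fairness~\cite{kang}. In our race, the stationary rates of the clocks encode the unknown weights.

\begin{algorithm}[htb]
\caption{Race Filter for SPN}\label{alg:race}
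\begin{algorithmic}[1]
\REQUIRE SPN $\mathcal S$, interior pilot estimate $\hat\w$, stream $\x_1,\dots,\x_T$.
\STATE Set $N_{k,j}\leftarrow0$ and draw independent exponential clocks $s_{k,j}$ with rates $\hat w_{k,j}$.
\FOR{$t=1,\dots,T$}
\STATE Compute $r=r(\x_t;\hat\w)$ by two passes over $\mathcal S$.
\STATE Let $(k,j)$ attain $\tau=\min s_{k,j}/r_{k,j}$, where $s/0=\infty$. Set $s\leftarrow s-\tau r$ and $N_{k,j}\leftarrow N_{k,j}+1$.
\STATE Draw one exponential variable of rate $1$ and add it to every clock of node $k$.
\ENDFOR
\STATE Draw $\mathbf u'\sim\prod_k\Dir(\mathbf 1+N_{k,\cdot})$ and return $\w^{\rm out}=\hat\w+(\mathbf u'-\hat\w)/m$.
\end{algorithmic}
\end{algorithm}

For interior $\mathbf v\in\mathcal W$, let $\pi_{\mathbf v}$ be the law of independent exponential clocks with rates $v_{k,j}$.

\begin{lemma}\label{lem:race}
If $s\sim\pi_{\mathbf v}$, then given $r$, the probability that $(k,j)$ wins and the new clocks lie in $ds'$ is
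\[
\frac{r_{k,j}}{\langle\mathbf v,r\rangle}\,\mathbf 1\{s'_{k,j}=\min_is'_{k,i}\}\,\pi_{\mathbf v}(ds').
\]
Consequently, if $F\ge0$ and $\varphi_{k,j}\ge0$ satisfy $\varphi_{k,j}\EE[F(\x)r_{k,j}/\langle\mathbf v,r\rangle]=c_k$ for all $(k,j)$, then
\begin{equation}\label{eq:mgf}
\EE_{\pi_{\mathbf v}}\Big[\prod_{t=1}^TF(\x_t)\prod_{k,j}\varphi_{k,j}^{N_{k,j}}\Big]=\Big(\sum_kc_k\Big)^T .
\end{equation}
\end{lemma}
\begin{proof}
Edge $(k,j)$ wins with probability $v_{k,j}r_{k,j}/\langle\mathbf v,r\rangle$. Given this, its residual is zero, and by memorylessness the other residuals are independent with their original laws. Under $\pi_{\mathbf v}$, the smallest clock of node $k$ has rate $\sum_iv_{k,i}=1$. So, again by memorylessness, line 5 produces $\pi_{\mathbf v}$ conditioned on that smallest clock being $j$. This event has probability $v_{k,j}$, which proves the first claim.

For almost every $s'$, exactly one $j$ per node contributes. So one step weighted by $F\varphi$ maps $\pi_{\mathbf v}$ to $(\sum_kc_k)\pi_{\mathbf v}$. Iterating gives \eqref{eq:mgf}.
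\end{proof}

\begin{theorem}\label{thm:race}
Let $P=V(\cdot;\w^*)$ with $\w^*$ interior, and suppose the Fisher information $I$ is nonsingular on the tangent space of $\mathcal W$. Let the pilot be deterministic, with $\|\hat\w-\w^*\|=o(T^{-1/4})$. Put $X_T=I^{-1}T^{-1/2}\sum_t\nabla\log V(\x_t;\w^*)$, with gradients taken in the tangent space. Then
\[
\big(X_T,\ \sqrt T(\w^{\rm out}-\w^*)-X_T\big)\ \Longrightarrow\ \mathcal N(0,I^{-1})\otimes\mathcal N(0,I^{-1}).
\]
\end{theorem}
\begin{proof}
Let $\mathbf u=\hat\w+m(\w^*-\hat\w)$, which is interior for large $T$. The density $V(\x;\hat\w)\langle\mathbf u,r\rangle/m$ is the first-order expansion of $V(\x;\w^*)$ about $\hat\w$. By \eqref{eq:latent}, the ratio of the two is $1+o(T^{-1/2})$ uniformly, so their squared Hellinger distance is $o(1/T)$. At a cost of $o(1)$ in total variation, we may therefore draw the data from this density and the initial clocks from $\pi_{\mathbf u}$.

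The vector $z=mr/\langle\mathbf u,r\rangle$ is now bounded, has mean $\mathbf 1$, and converges uniformly to $r^*=r(\cdot;\w^*)$. By Lemma~\ref{lem:race} the winning nodes are i.i.d.\ uniform, so $N_k=\sum_jN_{k,j}$ satisfies $N_k/T\to1/m$ in probability. Put
\[
Y_{k,j}=\frac{N_{k,j}-u_{k,j}N_k}{\sqrt T},\qquad S=\frac1{\sqrt T}\sum_t\big(z(\x_t)-\mathbf 1\big).
\]

Fix tangent vectors $y$ and $y'$, and write $\|y\|_I^2=\langle y,Iy\rangle$. Let $\xi=\EE_P[r^*\langle y,r^*\rangle]$ and $Q=\sum_{k,j}w^*_{k,j}\xi_{k,j}^2$. Then $\sum_jw^*_{k,j}\xi_{k,j}=0$, and the tangent projection of $\xi$ is $Iy$. Choose
\[
\mathbf v=\mathbf u+\frac{m(y+y')}{\sqrt T},\qquad F=e^{\langle y',z\rangle/\sqrt T},\qquad
R_{k,j}=m\,\EE\frac{Fr_{k,j}}{\langle\mathbf v,r\rangle}=\EE\frac{Fz_{k,j}}{1+\langle y+y',z\rangle/\sqrt T}.
\]
Taylor expansion gives $R_{k,j}=1-\xi_{k,j}/\sqrt T+o(T^{-1/2})$ and, since $\langle\mathbf u,z\rangle=m$,
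\[
\frac1m\sum_{k,j}u_{k,j}R_{k,j}=1+\frac{\|y+y'\|_I^2+\|y\|_I^2}{2T}+o(1/T).
\]
The geometric means $g_k=\prod_jR_{k,j}^{u_{k,j}}$ satisfy $\sum_kg_k=\sum_{k,j}u_{k,j}R_{k,j}-Q/(2T)+o(1/T)$. Applying \eqref{eq:mgf} with $\varphi_{k,j}=g_k/R_{k,j}$ and $c_k=g_k/m$ gives
\begin{equation}\label{eq:limit}
\log\EE_{\pi_{\mathbf v}}e^{\langle\xi+o(1),Y\rangle+\langle y',S\rangle}\to\tfrac12\|y+y'\|_I^2+\tfrac12\|y\|_I^2-\frac Q{2m}.
\end{equation}

The density $d\pi_{\mathbf v}/d\pi_{\mathbf u}$ and its inverse tend to $1$ in every $L^p(\pi_{\mathbf u})$. By Cauchy--Schwarz, the exponential moment under $\pi_{\mathbf u}$ with half the exponent in \eqref{eq:limit} is bounded. Since $y,y'$ are arbitrary and $I$ is invertible, convexity bounds these moments on every bounded set of tangent exponents. H\"older's inequality then lets us replace $\pi_{\mathbf v}$ by $\pi_{\mathbf u}$ and delete the $o(1)$ in \eqref{eq:limit}. So $Y$ and the tangent part of $S$ have a joint Gaussian limit.

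Finally, $\langle y',S\rangle=\langle y',IX_T\rangle+o_P(1)$ and $\sqrt T(\w^{\rm out}-\w^*)=Y+W+o_P(1)$, where $W$ is the fluctuation of the Dirichlet draw. Given the stream and the counts, $W$ is asymptotically Gaussian with independent blocks of covariance $(\mathrm{diag}\,w_k^*-w_k^*w_k^{*T})/m$. Thus $\langle\xi,W\rangle$ has limiting variance $Q/m$, which cancels the last term of \eqref{eq:limit}. The remaining expression, $\frac12\|y+y'\|_I^2+\frac12\|y\|_I^2$, identifies the claimed limit.
\end{proof}

\textbf{Remark}. When $\w^*$ is identifiable, the Bernstein--von Mises theorem gives this same joint limit for a draw from the exact posterior. The race thus reproduces the full covariance, including correlations between nodes, while storing $O(1)$ numbers per edge. The theorem is local, and it does not assert convergence conditional on the whole stream. A pilot computed from separate data is covered by conditioning. Randomly weighted averaged gradient descent~\cite{fang} is an earlier linear time route to limits of this kind. Unlike Alg.~\ref{alg:race}, it needs a step-size schedule.

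\section{Conclusion}
We proved that assumed density filtering converges in likelihood on every SPN, from every Dirichlet prior, without regularity assumptions. The proof rests on an entropy law that follows from the same reduction that makes the moments computable in linear time. The filter is consistent for a single sum node, but its worst-case sample complexity is exponential. A race of clocks recovers the correct local limit from the same two passes over the network.

For general SPNs we proved stationarity only along a set of times of density one, and we do not claim that the weights themselves converge. It remains open whether $G(\w_t)\to0$ along all times, and whether the boundedness assumption for BMM can be removed.

\end{document}
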